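# Job Coverage of Relaxed Decision Diagrams for Sequencing Problems

Claude

*Autonomous unpublished manuscript*

A relaxed multivalued decision diagram (MDD) for a sequencing problem contains every feasible ordering, along with paths that repeat some jobs and omit others. Cire and van Hoeve showed that width $W$ suffices to place $\lfloor\log_2 W\rfloor$ jobs exactly once on every path. We ask how many distinct jobs can be forced onto every path of a width-$W$ diagram that contains all permutations of $n$ jobs. If arcs leaving a node may share a label, the answer is $\Theta(\sqrt{n\log W})$ for $n^{1+\varepsilon}\le W\le 2^n$ and fixed $\varepsilon>0$. For all $2\le W\le 2^n$, it is within a factor $O(\log^2 n)$ of $\min\{W,\sqrt{n\log W}\}$. If outgoing labels must be distinct, as they are under top-down refinement, the answer is only $O(\log(nW)\log n)$. In specified parameter ranges, we also obtain tight results for the precedence constraints of Balas, and for the bounds given by diagrams that are built before family setup times are known.

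*Key words:* sequencing, decision diagrams, state-space relaxation, nondeterminism, lower bounds

## 1. Introduction

Many exact methods for scheduling and routing obtain their bounds by relaxing the requirement that each job be performed exactly once. Enforcing this requirement in a dynamic program takes exponentially many states. A smaller state space must therefore admit sequences in which cheap jobs are repeated and expensive ones are skipped.

Relaxed *multivalued decision diagrams* (MDDs) give a general form to such relaxations, with a single parameter, the width $W$, controlling their size. Cire and van Hoeve (2013) developed them for sequencing problems and reported large computational gains. Their refinement procedure rests on a worst-case guarantee, their Theorem 1: some relaxed MDD of width $W$ has $\lfloor\log_2W\rfloor$ jobs that occur exactly once on every path.

In this work we study how far that guarantee can be improved. A standard argument shows that the number of exactly represented jobs cannot be increased when $W<2^{\lfloor n/2\rfloor}$. However, a diagram may force every path to visit many jobs without fixing in advance which jobs these are. We call the smallest number of distinct jobs on a path the *coverage* of the diagram. Coverage $d$ is precisely what is needed for the MDD bound to dominate the cheapest sequence of $d$ distinct jobs under all metric setup times.

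Our main result concerns diagrams that contain all permutations of $n$ jobs. For fixed $\varepsilon>0$ and $n^{1+\varepsilon}\le W\le2^n$, the largest possible coverage is

$$\Theta\big(\sqrt{n\log W}\big).$$

The upper bound holds however the diagram is constructed. For $W\le\sqrt n$, we show that coverage $\Omega(W/\log^2W)$ is attainable, which is optimal up to a factor polylogarithmic in $n$. In this range the guarantee grows almost linearly with the width, rather than logarithmically.

These constructions are *nondeterministic*: several arcs leaving a node may carry the same label. We prove that this is necessary. A deterministic MDD containing all permutations has coverage $O(\log(nW)\log n)$, and the operations of Cire and van Hoeve produce only deterministic MDDs. Thus coverage $\sqrt n$ is attainable with width $O(n^{3/2})$, but requires width $2^{\Omega(\sqrt n/\log n)}$ in the deterministic case.

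The upper bounds assume that the diagram retains all feasible orderings. They do not apply once feasible but suboptimal orderings have been removed using an objective bound.

Section 2 reviews earlier work and Section 3 defines coverage. Sections 4 and 5 prove the upper bounds for general and deterministic diagrams, and Section 6 gives the constructions. Section 7 treats the precedence constraints of Balas (1999), Section 8 derives consequences for setup time bounds, and Section 9 concludes.

## 2. Related Work

Relaxed MDDs are due to Andersen et al. (2007). Their compilation by node splitting was developed by Hoda et al. (2010), among others, and specialized to sequencing by Cire and van Hoeve (2013). They are closely related to the state-space relaxations of Christofides et al. (1981) and the *ng*-routes of Baldacci et al. (2011). You (2026) proves that *ng*-sets need exponentially many states to give near-elementary bounds on certain instances. That result concerns one family of relaxations, whereas ours places no restriction on what a state records. Nondeterministic MDDs were studied as exact representations by Amilhastre et al. (2014).

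Color coding (Alon et al. 1995) and the automata of Ben-Basat et al. (2016) certify that $d$ symbols are distinct using a number of states exponential in $d$. One of our constructions uses color coding, but tracks only a small group of colors at any position.

In data streams, Alon et al. (1999) and Chakrabarti and Kale (2016) prove deterministic lower bounds for estimating the number of distinct elements of an arbitrary stream. Kamath et al. (2021) prove lower bounds for distinguishing a stream without repetitions from one with a frequent element. From this literature we take the device of cutting a sequence into segments and fixing the states between them.

The closest earlier work on our deterministic case concerns finding an item missing from a stream (Stoeckl 2023), and the related pigeonhole problem of Buss and Pitassi (1998) and Razborov et al. (2002). Stoeckl's algorithm yields coverage $\Omega(\log^2n/\log\log n)$ at width $n^2$, as we explain in Example 2. His lower bound uses a halving argument similar in spirit to that of Section 5. It does not apply directly here, because a diagram can reject a sequence without identifying a missing job.

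Finally, Lemma 2 is an inequality of the kind developed by Talagrand (1995) and Marton (1996), and we prove it by Talagrand's method of induction on coordinates. The idea of covering most of some member of a family by a random set is also central in Alweiss et al. (2021).

## 3. Problem Definition

Let $\mathcal J=\{1,\dots,n\}$ be a set of $n\ge2$ jobs. We write $\log$ for $\log_2$ and $[m]$ for $\{1,\dots,m\}$.

An *MDD* $\mathcal M$ is a directed graph whose nodes are partitioned into layers $L_1,\dots,L_{n+1}$, with $L_1=\{\mathbf r\}$ and $L_{n+1}=\{\mathbf t\}$. Each arc goes from one layer to the next and is labeled with a job. A path *spells* the sequence of its labels, and $\mathcal M$ *contains* a sequence if some $\mathbf r$–$\mathbf t$ path spells it. The *width* of $\mathcal M$ is $\max_i|L_i|$. We always take $W\ge2$, so an MDD of width at most $W$ has at most $nW$ nodes.

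Except in Section 7 there are no side constraints, and $\mathcal M$ is *relaxed* if it contains all permutations of $\mathcal J$.

An MDD is *deterministic* if the arcs leaving each node have distinct labels. Shortest-path bounds are valid with or without this property. The procedure of Cire and van Hoeve starts from the deterministic MDD of width one. It then deletes arcs, and splits nodes by dividing their incoming arcs and copying their outgoing arcs. Both operations preserve determinism.

The *coverage* $\operatorname{cov}(\mathcal M)$ is the minimum number of distinct labels on an $\mathbf r$–$\mathbf t$ path. We define

$$c(n,W)=\max\{\operatorname{cov}(\mathcal M):\mathcal M\text{ is relaxed and has width at most }W\},$$

and let $c_{\det}(n,W)$ be the same maximum over deterministic MDDs.

Theorem 1 of Cire and van Hoeve gives $c_{\det}(n,W)\ge\lfloor\log W\rfloor$ for $W\le 2^n$. The usual cut-and-paste argument shows that exact representation can go no further.

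**LEMMA 1.** *In a relaxed MDD of width $W<2^{\lfloor n/2\rfloor}$, at most $\lfloor\log W\rfloor$ jobs occur exactly once on every $\mathbf r$–$\mathbf t$ path.*

*Proof.* Suppose $E$ is a set of $\lfloor\log W\rfloor+1\le\lfloor n/2\rfloor$ such jobs. For each $S\subseteq E$, choose a path spelling a permutation whose first $\lfloor n/2\rfloor$ jobs meet $E$ exactly in $S$. Since $2^{|E|}>W$, two of these paths are at the same node after $\lfloor n/2\rfloor$ arcs. The prefix of one followed by the suffix of the other repeats or omits a job of $E$. □

We describe diagrams by machines that read one job per position, know the current position, and may make guesses. A machine with at most $W$ states per position gives an MDD of width at most $W$. Its nodes are the pairs of a state and a position, and its arcs are the transitions. Initial states are merged into $\mathbf r$, accepting final states are merged into $\mathbf t$, and nodes on no $\mathbf r$–$\mathbf t$ path are dropped.

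**EXAMPLE 1.** By the theorem of Erdős and Szekeres (1935), every permutation of $\mathcal J$ has a strictly monotone subsequence of length $\lceil\sqrt n\rceil$. A machine can guess such a subsequence while storing its direction, its current length, and its last job. The resulting relaxed MDD has width at most $2n\lceil\sqrt n\rceil$ and coverage at least $\sqrt n$. □

## 4. An Upper Bound for Relaxed MDDs

We first show that no diagram of polynomial width improves on Example 1 by more than a factor $O(\sqrt{\log n})$.

**THEOREM 1.** *For all $n,W\ge2$, we have $c(n,W)\le6\sqrt{n\ln(nW)}$.*

The proof cuts a suitable path into segments and reroutes each of them, so that all segments draw most of their jobs from one small set. We need two lemmas.

A *$p$-random subset* of a finite set $X$ includes each element independently with probability $p$. For a family $\mathcal R$ of subsets of $X$, let $\mu_p(\mathcal R)$ be the probability that a $p$-random subset belongs to $\mathcal R$. For $A\subseteq X$, let

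$$\delta(A,\mathcal R)=\min_{S\in\mathcal R}|S\setminus A|.$$

**LEMMA 2.** *Let $0<p\le1/2$, let $\mathcal R$ be nonempty, and let $A$ be a $2p$-random subset of $X$. Then*

$$\mathbb E\,\delta(A,\mathcal R)\le\ln\big(1/\mu_p(\mathcal R)\big).$$

*Proof.* Closing $\mathcal R$ under supersets leaves $\delta$ unchanged and does not decrease $\mu_p$, so assume that $\mathcal R$ is closed under supersets. We use induction on $|X|$. If $X=\emptyset$, both sides are zero.

Otherwise fix $x\in X$ and define two families on $X\setminus\{x\}$ by

$$\mathcal R_0=\{S:S\in\mathcal R\},\qquad\mathcal R_1=\{S:S\cup\{x\}\in\mathcal R\}.$$

Let $\alpha_0$ and $\alpha_1$ be their measures under $\mu_p$. Then $\alpha_0\le\alpha_1$ and $\alpha_1>0$. Put $y=\min\{1,\ln(\alpha_1/\alpha_0)\}$, with $y=1$ if $\alpha_0=0$.

Conditional on $x\in A$, the induction hypothesis for $\mathcal R_1$ bounds the expectation by $\ln(1/\alpha_1)$. Conditional on $x\notin A$, it is at most $1+\ln(1/\alpha_1)$ by using $\mathcal R_1$, and at most $\ln(1/\alpha_0)$ by using $\mathcal R_0$ when that family is nonempty. The smaller of these two bounds is $\ln(1/\alpha_1)+y$. Hence

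$$\mathbb E\,\delta(A,\mathcal R)\le\ln(1/\alpha_1)+(1-2p)y.\tag{1}$$

On the other hand, $\alpha_0\le\alpha_1e^{-y}$, and $e^y-1\le2y$ for $y\in[0,1]$. Therefore

$$\mu_p(\mathcal R)=p\alpha_1+(1-p)\alpha_0\le\alpha_1e^{-y}\big(1+p(e^y-1)\big)\le\alpha_1e^{-(1-2p)y}.\tag{2}$$

Relations (1) and (2) give the claim. □

We state the rerouting step for a part of a diagram, since this form is needed in Sections 7 and 8.

**LEMMA 3.** *Let $X$ be a set of $k\ge1$ jobs, and consider $k+1$ consecutive nonempty layers of an MDD with at most $N$ nodes in total. There is an ordering $\sigma$ of $X$ with the following property. For every path through these layers that spells $\sigma$, some path with the same endpoints uses only jobs of $X$, and at most $6\sqrt{k\ln N}$ distinct ones.*

*Proof.* If $k\le36\ln N$, the bound is at least $k$ and any ordering works. Otherwise let $b=\lceil\sqrt{k/\ln N}\,\rceil$ and $p=1/b$. Then $2\le b\le k\le N$.

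For nodes $u,v$ in the given layers, let $\mathcal R(u,v)$ be the family of label sets of those $u$–$v$ paths whose labels all lie in $X$. For $u=v$ this family is $\{\emptyset\}$. Call the pair $(u,v)$ *light* if $\mu_p(\mathcal R(u,v))<1/(bN^2)$.

Assign each job of $X$ independently and uniformly to one of $b$ sets $S_1,\dots,S_b$. Each $S_i$ is a $p$-random subset of $X$, and there are at most $N^2$ light pairs. By the union bound, there is an outcome in which no $S_i$ belongs to the family of a light pair. Fix this outcome, and let $\sigma$ list $S_1,\dots,S_b$ in turn.

Take any path spelling $\sigma$. Let $u_0$ be its first node, and let $u_i$ be its node after the jobs of $S_1,\dots,S_i$. Write $\mathcal R_i=\mathcal R(u_{i-1},u_i)$. Since $S_i\in\mathcal R_i$, the pair $(u_{i-1},u_i)$ is not light. For a single $2p$-random set $A\subseteq X$, Lemma 2 gives

$$\mathbb E\Big[|A|+\sum_{i=1}^b\delta(A,\mathcal R_i)\Big]\le\frac{2k}{b}+b\ln(bN^2)\le5\sqrt{k\ln N}+3\ln N\le6\sqrt{k\ln N}.\tag{3}$$

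Fix $A$ for which the bracketed quantity is at most its expectation. For each $i$, choose a $u_{i-1}$–$u_i$ path whose label set attains $\delta(A,\mathcal R_i)$. The concatenation of these paths has the required endpoints, and the bracketed quantity bounds its number of distinct labels. □

*Proof of Theorem 1.* Apply Lemma 3 to the whole diagram, with $X=\mathcal J$ and $N=nW$. A relaxed MDD contains $\sigma$, so it also has a path with at most $6\sqrt{n\ln(nW)}$ distinct jobs. □

## 5. Deterministic MDDs

In a deterministic diagram, all completions of a given prefix continue from the same node. This leads to a much smaller bound.

**THEOREM 2.** *Let $\mathcal M$ be a deterministic relaxed MDD with at most $N$ nodes, and let $\Lambda=\lceil\log N\rceil$. If $\Lambda\le n$, then $\operatorname{cov}(\mathcal M)\le\Lambda\log(4n/\Lambda)$. In particular, for all $n,W\ge2$,*

$$c_{\det}(n,W)\le\lceil\log(nW)\rceil\log(4n).$$

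*Proof.* For a node $u$ and a set $R\subseteq\mathcal J$, call $(u,R)$ *free* if every ordering of $R$ is spelled by a $u$–$\mathbf t$ path. The size of such a set $R$ is determined by the layer of $u$. The pair $(\mathbf r,\mathcal J)$ is free. If $(u,R)$ is free and $x\in R$, then $u$ has exactly one outgoing arc $(u,v)$ labeled $x$, and so $(v,R\setminus\{x\})$ is free.

Let $(u,R)$ be free with $|R|=m\ge1$. We claim that a path with at most $\Lambda$ distinct labels leads from $u$ to a node $u'$ such that some pair $(u',R')$ with $|R'|=\lfloor m/2\rfloor$ is free.

Let $V$ be the set of nodes $v$ for which there is a free pair $(v,R_v)$ with $R_v\subseteq R$ and $|R_v|>m/2$. Fix one such $R_v$ for each $v\in V$. In any nonempty collection of these sets, some job belongs to more than half of them. Choosing such jobs greedily, we obtain a set $A$ of at most $\Lambda$ jobs that meets every $R_v$.

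Start at $u$, which is in $V$. At a node $v\in V$, choose $x\in A\cap R_v$ and follow the arc labeled $x$ to a node $v'$. The pair $(v',R_v\setminus\{x\})$ is free. If its set has more than $m/2$ elements, then $v'\in V$ and we continue, now using $R_{v'}$. Otherwise its set has $\lfloor m/2\rfloor$ elements. Only labels in $A$ have been used, which proves the claim.

Starting from $(\mathbf r,\mathcal J)$, apply the claim as long as $m>\Lambda$. This happens at most $\lceil\log(n/\Lambda)\rceil$ times. Then reach $\mathbf t$ by any ordering of the last free set. The whole path has at most

$$\Lambda\lceil\log(n/\Lambda)\rceil+\Lambda\le\Lambda\log(4n/\Lambda)$$

distinct labels. The last assertion follows with $N=nW$, since it is trivial when $\Lambda>n$. □

Theorem 2 also limits nondeterministic diagrams of small width.

**COROLLARY 1.** *For all $n,W\ge2$, we have $c(n,W)\le(W+\lceil\log n\rceil)\log(4n)$.*

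*Proof.* The subset construction, applied layer by layer, gives a deterministic MDD of width at most $2^W$ that contains the same sequences. □

The next example is the deterministic algorithm of Stoeckl (2023), recast as a diagram. It shows that Theorem 2 is tight within a factor $O(\log\log W)$ for $n^2\le W\le2^n$.

**EXAMPLE 2.** Let $2\le q\le n$ and $h=\lfloor\log n/\log q\rfloor$, and name $q^h$ of the jobs by the strings in $[q]^h$. The state consists of a string $\rho$, initially empty, and a set $D$ of digits, initially $[q]$. A job is *active* if its name starts with $\rho$ followed by a digit in $D$.

Reading an active job deletes that digit from $D$, and other jobs are ignored. When one digit remains, it is appended to $\rho$ and $D$ is reset to $[q]$. When $\rho$ reaches length $h$, the machine enters a permanent accepting state.

Until then, the active jobs form a nonempty set of jobs that have not been read. Hence every permutation is accepted, and every accepted sequence has at least $h(q-1)$ distinct jobs. The width is at most $n2^q$. For $n\ge4$ and $n^2\le W\le2^n$, taking $q=\lfloor\log(W/n)\rfloor$ gives

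$$c_{\det}(n,W)=\Omega(\log W\log n/\log\log W).\qquad\square$$

## 6. Nondeterministic Constructions

We now construct diagrams that match Theorem 1 for large widths and nearly match Corollary 1 for small widths. Both constructions are probabilistic.

### 6.1. Large widths

**THEOREM 3.** *Fix $\varepsilon>0$. For $n^{1+\varepsilon}\le W\le2^n$, we have $c(n,W)=\Theta(\sqrt{n\log W})$, with constants depending only on $\varepsilon$.*

We color the jobs and allow each color to be counted only during one interval of positions. A color can then be forgotten when its interval ends, with no risk of counting it twice.

**LEMMA 4.** *Let $X$ be a set of $\nu$ jobs, and let $m,s$ be positive integers with $4s\le m\le\nu$. There is an MDD with $m+1$ layers, labels in $X$, and width at most $2^{s+2}m\ln\nu$ that contains every sequence of $m$ distinct jobs of $X$ and has coverage at least $\sqrt{ms}/8$.*

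*Proof.* Let $b=\lfloor\sqrt{m/(4s)}\rfloor\ge1$ and $K=bs$. Then $K\ge\sqrt{ms}/4$ and $4Kb\le m$. Divide the first $4Kb$ positions into $b$ intervals of length $4K$.

A *coloring* is a map from $X$ to the set $[b]\times[s]$ of $K$ colors. A sequence *scores* the color $(i,l)$ if a job of that color occurs in interval $i$. A coloring is *good* for a sequence if at least $K/2$ colors are scored.

Fix a sequence of $m$ distinct jobs, and color the jobs independently and uniformly. Let $Z$ be a set of more than $K/2$ colors, of which $z_i$ have first coordinate $i$. The probability that no color in $Z$ is scored is

$$\prod_{i=1}^b(1-z_i/K)^{4K}\le e^{-4|Z|}\le e^{-2K}.$$

Thus the coloring fails to be good with probability at most $2^Ke^{-2K}<e^{-K}$. Take $H=\lceil m\ln\nu/K\rceil$ independent colorings. All of them fail with probability less than $\nu^{-m}$. There are at most $\nu^m$ sequences, so some list of $H$ colorings includes a good one for every sequence of $m$ distinct jobs.

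The machine begins by guessing a coloring from this list. It stores:

- the index of the coloring;
- the number of colors scored so far, capped at $\lceil K/2\rceil$;
- which of the $s$ colors of the current interval have been scored.

It accepts if the counter has reached $\lceil K/2\rceil$ at the end.

Every sequence of $m$ distinct jobs is accepted. Jobs of different colors are different, so every accepted sequence has at least $K/2\ge\sqrt{ms}/8$ distinct jobs. The number of states is at most

$$H\big(\lceil K/2\rceil+1\big)2^s\le\frac{2m\ln\nu}{K}\cdot2K\cdot2^s=2^{s+2}m\ln\nu.\qquad\square$$

*Proof of Theorem 3.* The upper bound is Theorem 1. For the lower bound we may assume that $n$ is large in terms of $\varepsilon$. Apply Lemma 4 with $m=\nu=n$ and

$$s=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,\Big\lfloor\log\frac W{4n\ln n}\Big\rfloor\Big\}.$$

Since $\log(W/n)\ge\frac{\varepsilon}{1+\varepsilon}\log W$ and $\log W\le n$, we have $s=\Omega(\log W)$. □

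### 6.2. Small widths

For widths below $n$, the machine of Lemma 4 is too large. We use instead a series of tests that share no state. Every permutation passes all of them, while a sequence using few jobs fails at least one.

**THEOREM 4.** *For all $n,W\ge2$,*

$$c(n,W)=\Omega\Big(\min\Big\{\frac W{\log^2W},\frac{\sqrt n}{\log n}\Big\}\Big).$$

*Proof.* Let $m=\min\{n,W^2\}$, $\lambda=\lceil\log m\rceil$, and

$$d=\Big\lfloor\min\Big\{\frac W{24\lambda^2},\frac{\sqrt m}{7\lambda}\Big\}\Big\rfloor.$$

It suffices to obtain coverage at least $d+1$. This is trivial if $d=0$, so assume $d\ge1$. Then $24d(d+1)\lambda^2\le m$. Put $\ell=12d\lambda$ and $H=\lambda\ell$, so that $H\le m$ and $2H\le W$.

Partition the jobs into $m$ *classes*, each of size at most $g=\lceil n/m\rceil\le2n/m$. Form $d+1$ consecutive *stages*, each consisting of $\lambda$ *slots* of $\ell g$ consecutive positions. These fit because $(d+1)\lambda\ell g\le n$. Any remaining positions are ignored.

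For $a\in[d+1]$, $h\in[H]$ and $i\in[\lambda]$, let $B(a,h,i)$ be independent $1/(4d)$-random sets of classes. We claim that the following two properties hold together with positive probability.

(a) For all $a$ and $i$, every set of $\ell$ classes is disjoint from $B(a,h,i)$ for fewer than $\ell$ values of $h$.

(b) For every set $A$ of $d$ classes, there is a stage $a$ such that, for each $h$, at least one of $B(a,h,1),\dots,B(a,h,\lambda)$ is disjoint from $A$.

For (a), take a union bound over $a$, $i$, the $\ell$ classes, and $\ell$ values of $h$. The failure probability is at most

$$(d+1)\lambda\cdot m^\ell H^\ell e^{-\ell^2/(4d)}\le m^{1+2\ell}e^{-3\ell\lambda}\le m^{1-\ell}.$$

For (b), a fixed $A$ meets each random set with probability at most $1/4$. A given stage therefore lacks the stated property with probability at most $H4^{-\lambda}\le1/m$. The stages are independent and there are at most $m^d$ sets $A$, so (b) fails with probability at most $1/m$. As $m^{1-\ell}+1/m<1$, we may fix sets satisfying both properties.

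At the start of stage $a$, the machine guesses $h\in[H]$. It then checks that each slot $i$ of the stage contains a job whose class lies in $B(a,h,i)$. It stores $h$ and one bit for the current slot, so the width is at most $2H\le W$.

In a permutation, each slot contains jobs from at least $\ell$ classes. By (a), the slots of a stage rule out at most $\lambda(\ell-1)<H$ values of $h$, so the permutation is accepted. By (b), every sequence with at most $d$ distinct jobs is rejected in some stage. □

Together, these results determine the coverage at every width up to logarithmic factors.

**COROLLARY 2.** *For $2\le W\le2^n$, the quantities $c(n,W)$ and $\min\{W,\sqrt{n\log W}\}$ are within a factor $O(\log^2n)$ of each other.*

*Proof.* The upper bound follows from Theorem 1 and Corollary 1. For the lower bound, use Theorem 3 when $W\ge n^2$ and Theorem 4 otherwise. □

## 7. Coverage for Structured Precedence Relations

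Balas (1999) considered the instances in which, for a parameter $k\le n$, job $j$ must precede job $j'$ whenever $j'\ge j+k$. Cire and van Hoeve (2013, Theorem 3) showed that width $2^{k-1}$ suffices for an exact MDD. We now determine what can be guaranteed with less. Let $c_k(n,W)$ be the largest coverage of an MDD of width at most $W$ that contains all feasible orderings of this instance.

**THEOREM 5.** *For $2\le k\le n$ and $W\ge2$,*

$$c_k(n,W)\le12n\sqrt{\frac{\ln((k+1)W)}{k}}.\tag{4}$$

*For fixed $\varepsilon>0$ and $k^{1+\varepsilon}\le W\le2^k$, we have $c_k(n,W)=\Theta\big(n\sqrt{(\log W)/k}\big)$, with constants depending only on $\varepsilon$.*

*Proof.* Divide the jobs into $\lceil n/k\rceil\le2n/k$ blocks of at most $k$ consecutive jobs. Any ordering that lists the blocks in turn is feasible. Apply Lemma 3 to each block and its corresponding layers, with $N=(k+1)W$. The concatenation of the resulting orderings is feasible, so some path spells it. Rerouting this path within each block proves (4).

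For the lower bound, note that job $j$ follows all jobs numbered at most $j-k$ and precedes all jobs numbered at least $j+k$. Its position in a feasible ordering therefore differs from $j$ by at most $k-1$.

For each integer $a\ge0$ with $3ka+k\le n$, consider the window of positions $3ka+1,\dots,3ka+k$. There are at least $n/(4k)$ windows. In a feasible ordering, the jobs in window $a$ belong to

$$X_a=\mathcal J\cap\{3ka-k+1,\dots,3ka+2k\}.$$

These sets are pairwise disjoint, and $k\le|X_a|\le3k$.

In window $a$, place the diagram of Lemma 4 with $X=X_a$, $m=k$, and

$$s=\min\Big\{\Big\lfloor\frac k4\Big\rfloor,\Big\lfloor\log\frac W{4k\ln(3k)}\Big\rfloor\Big\}.$$

At all other positions, use layers with a single node and allow all labels. If $k$ is large in terms of $\varepsilon$, then $s=\Omega(\log W)$. The diagram then has width at most $W$, contains all feasible orderings, and has coverage at least $(n/4k)\sqrt{ks}/8$.

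If $k$ is bounded in terms of $\varepsilon$, it suffices to use width one and restrict the labels in window $a$ to $X_a$. This gives coverage at least $n/(4k)$. □

By (4), requiring only a fraction $\gamma$ of the jobs on each path already forces $W\ge e^{\gamma^2k/144}/(k+1)$. For every fixed $\gamma>0$, the width must thus remain exponential in $k$, even for nondeterministic diagrams.

## 8. Application to Setup Time Bounds

We return to instances without side constraints, and consider a diagram that is compiled once and then used with different setup times. Given $t_{j,j'}\ge0$ with $t_{j,j}=0$, the *MDD bound* is the minimum sum of setup times over all $\mathbf r$–$\mathbf t$ paths. We call setup times *metric* if they are symmetric and satisfy the triangle inequality.

**LEMMA 5.** *Let $2\le d\le n$. A relaxed MDD has coverage at least $d$ if and only if, for all metric setup times, its bound is at least the minimum setup cost of a sequence of $d$ distinct jobs.*

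*Proof.* A path with at least $d$ distinct jobs has a subsequence of $d$ distinct jobs, which costs no more by the triangle inequality. Conversely, suppose some path uses only a set $A$ of fewer than $d$ jobs. Set the setup times to zero within $A$ and to one between all other pairs of distinct jobs. The MDD bound is zero, while every sequence of $d$ distinct jobs costs at least one. □

Our techniques also give a tight approximation ratio. A *family instance* partitions $\mathcal J$ into $n/f$ families of $f$ jobs each, with setup time zero within a family and one between families. Its optimal value is $n/f-1$. These instances are easy once the families are known, so they serve to measure what a diagram can certify without that knowledge.

**THEOREM 6.** *There is a constant $C$ such that the following holds whenever $W\ge n^2$, $f$ divides $n$, and $C\log W\le f\le\sqrt{n\log W}/C$.*

*(i) Some relaxed MDD of width at most $W$, depending only on $n$, $W$ and $f$, has bound $\Omega(n\log W/f^2)$ on every family instance.*

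*(ii) Every relaxed MDD of width at most $W$ has bound $O(n\log W/f^2)$ on some family instance.*

*(iii) If also $f\ge C\log W\log n$, every deterministic relaxed MDD of width at most $W$ has bound zero on some family instance.*

*Proof.* We take $C$ sufficiently large. The hypotheses imply $n\ge C^4$.

For (i), let $s=\lfloor\log(W/(4n\ln n))\rfloor$ and $m=\lceil65f^2/s\rceil$. Then $\frac13\log W\le s\le\log W$ and $4s\le m\le n$. Concatenate $\lfloor n/m\rfloor$ copies of the diagram of Lemma 4 with $X=\mathcal J$, and allow all labels at the remaining positions. The result is relaxed and has width at most $W$. Within each copy, a path visits at least $\sqrt{ms}/8>f$ distinct jobs and so changes family. The bound is at least $\lfloor n/m\rfloor=\Omega(n\log W/f^2)$.

For (ii), let $k=\lfloor f^2/(36\ln(nW))\rfloor$, which is at least $f$. Partition $\mathcal J$ into $\lceil n/k\rceil\le n/f$ blocks of at most $k$ jobs. Apply Lemma 3 to each block with $N=nW$, as in the proof of Theorem 5. We obtain a path with one segment per block, where each segment uses at most $f$ distinct jobs, all from its own block. Place these disjoint job sets in different families and complete the partition arbitrarily. The path costs at most $\lceil n/k\rceil-1=O(n\log W/f^2)$.

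For (iii), Theorem 2 gives a path with at most $f$ distinct jobs. Place them in one family. □

In this range, the best worst-case ratio between the optimum and the bound of a fixed diagram is therefore $\Theta(f/\log W)$. Under the condition in (iii), no fixed deterministic diagram of that width has a finite ratio.

Cire and van Hoeve strengthen the bound by disregarding paths with two equal consecutive labels. This amounts to storing the last label in the state, which multiplies the width by at most $n$ and preserves determinism. Theorem 6 thus holds for the strengthened bound as well, with different constants.

## 9. Conclusion

We studied how many distinct jobs a diagram containing all permutations can force onto every path. For widths between $n^{1+\varepsilon}$ and $2^n$, the answer is $\Theta(\sqrt{n\log W})$. Deterministic diagrams achieve only $O(\log(nW)\log n)$. Hence, for $W\ge n$ and as long as all permutations are retained, no choice of node splits in the framework of Cire and van Hoeve improves their coverage guarantee by more than a factor $O(\log n)$. Allowing repeated labels on outgoing arcs raises the guarantee at polynomial width from polylogarithmic to polynomial in $n$.

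For widths below $n^{1+\varepsilon}$, our bounds leave logarithmic gaps. We have also not tested whether nondeterministic refinement, guided by the instance data, strengthens MDD propagation in practice.
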